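\documentclass[final,onefignum,onetabnum]{siamart251216}
\usepackage{amsfonts,bm}\newsiamremark{remark}{Remark}
\newsiamthm{question}{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tu}{\widetilde{\bm u}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\nnz}{\operatorname{nnz}}

\title{The price of random order in multigrid: sharp complexity of coordinate descent on the expanded system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized coordinate descent (RCD) on the expanded multilevel system has recently been studied as a quantum-inspired solver for finite-element problems. For $N$ unknowns and uniform sampling, its cost was placed between $N\log N$ and $N^2\log^2N$. We ask whether some choice of probabilities and data structure gives it the linear cost of full multigrid. The answer depends on the diffusion coefficient. In every fixed dimension $d\ge3$, the least work with which RCD reaches discretization accuracy is $\Theta(N)$ for the Poisson equation and $\Theta(N\log\log N)$ for every nonconstant $C^1$ coefficient. With uniform sampling, the two costs are $\Theta(N\log N)$ and $\Theta(N\log N\log^*N)$. The lower bounds hold for every nonzero source, all probabilities that depend only on the level, and all implementations that store fixed linear functionals of the iterate.
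\end{abstract}

\section{Introduction}
Consider the elliptic problem
\begin{equation}\label{eq:pde}
-\nabla\cdot(\sigma\nabla u)=f\ \text{ in }\mathcal D=(0,1)^d,\qquad u=0\ \text{ on }\partial\mathcal D,
\end{equation}
which is the Poisson equation when $\sigma=1$. Linear finite elements with mesh size $h$ turn it into a system $A\bm u=\bm f$ with $N=\Theta(h^{-d})$ unknowns. Full multigrid solves this system to the accuracy of the discretization in $\cO(N)$ operations, for constant and for smoothly varying $\sigma$ alike \cite{brandt}.

Griebel \cite{griebel} observed that a multigrid cycle is a Gauss--Seidel sweep on an \emph{expanded system}, which has one unknown for each node of each mesh in the hierarchy. The sweep is cheap because it visits the unknowns level by level. Wang, Adler, and Hu \cite{wah} recently analyzed the method that visits them independently at random. This is randomized coordinate descent (RCD) \cite{ll}, a standard quantum-inspired solver for positive definite systems \cite{sm}. For the Poisson equation and uniform sampling, they bound its cost below by $\Omega(N\log N)$ and above by $\cO(N^2\log^2N)$. The gap comes from the dense rows of the expanded matrix. That matrix has only $\cO(N\log N)$ nonzeros, so averaging over the rows, as in the operation count for the unigrid method \cite{unigrid}, already gives $\cO(N\log^2N)$. We are interested in whether any loss relative to multigrid is necessary.

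\begin{question}\label{q1}
Can the probabilities and the data structure be chosen so that RCD solves the Poisson equation to discretization accuracy in $\cO(N)$ operations?
\end{question}

We show that they can when $d\ge3$. The method starts from zero and uses one fixed distribution, without nested iteration. Its cost lies below the lower bound of \cite{wah}, which is therefore specific to uniform sampling. The data structure, however, relies on the fact that affine functions are harmonic. This leads to a second question.

\begin{question}\label{q2}
Does the linear cost survive a smooth perturbation of the coefficient, as it does for multigrid?
\end{question}

It does not. Two requirements conflict. To finish in $\cO(N)$ steps, RCD must visit coarse nodes exponentially more often than fine nodes. Otherwise the kinks of coarse corrections last long enough to contaminate the fine levels. Frequent coarse updates, in turn, are expensive to pass to the fine levels as soon as $\sigma$ is not constant. \Cref{tab} gives the resulting costs.

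\begin{table}[htbp]
\centering
\caption{Steps and work needed to reach discretization accuracy, for fixed $d$. Each entry is both an upper and a lower bound, up to constants (\cref{thm:main}).}\label{tab}
\begin{tabular}{lccc}
\hline
Probabilities & Steps & Work, $\sigma$ constant & Work, $\sigma$ nonconstant\\
\hline
Uniform, $d\ge2$ & $N\log N$ & $N\log N$ & $N\log N\log^*N$\\
Best by level, $d\ge3$ & $N$ & $N$ & $N\log\log N$\\
\hline
\end{tabular}
\end{table}

Convergence rates for randomized subspace correction are given in \cite{go12,hxz}. Our upper bound on the number of steps adapts two known ideas: the weighted coefficient norm that Griebel and Oswald \cite{go18} use for an iteration with rescaling, and the Lyapunov functions of \cite{bbg}. The vanishing of entries away from the kinks of a coarse basis function is familiar from wavelet compression \cite{stevenson}. Tree data structures that execute a randomized projection in logarithmic time appear in \cite{kosz}. Our lower bounds use the linear model of data structures that goes back to Fredman \cite{fredman}. They combine a rigidity argument in the sense of Valiant \cite{valiant} with the grouping of gates by degree used for circuits of bounded depth \cite{pudlak}. We know of no earlier implementation of this iteration with $o(\log N)$ work per step for variable coefficients, and of no earlier unbounded lower bound on that work.

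\Cref{sec:prelim} fixes the discretization and the cost model. \Cref{sec:steps} bounds the number of steps, and \cref{sec:cost} bounds the cost of one step. The two are combined in \cref{sec:total}, and \cref{sec:concl} discusses the scope of the results.

\section{Preliminaries}\label{sec:prelim}
We describe the mesh hierarchy, the iteration, and the way its cost is measured.

\subsection{Notation}
We fix $d\ge2$, a positive coefficient $\sigma\in C^1(\overline{\mathcal D})$, and a nonzero source $f\in L^2(\mathcal D)$. Since $\mathcal D$ is convex, $u\in H^2(\mathcal D)$. We write
\[
a(v,w)=\int_{\mathcal D}\sigma\nabla v\cdot\nabla w,\qquad \|v\|_a^2=a(v,v),
\]
and $\|\cdot\|$ is the $L^2$ norm. Logarithms are in base $2$, and $\log^*x$ is the number of times $\log$ must be applied to bring $x$ to at most $1$. The positive constants $c$ and $C$ may change from line to line. They may depend on $d$, $\sigma$, $f$, and the parameters $\omega$ and $\theta$ below. They do not depend on the mesh size, the probabilities, the number of steps, or the implementation. Lower bounds are stated for sufficiently fine meshes.

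\subsection{FEM on Nested Meshes}
Let $h=2^{-L}$ and $h_\ell=2^\ell h$ for $0\le\ell\le L$, so that level $0$ is the finest. The \emph{skeleton} $S_\ell$ is the union of the hyperplanes $x_\alpha\in h_\ell\mathbb Z$ and $x_\alpha-x_\beta\in h_\ell\mathbb Z$, $\alpha\neq\beta$. It cuts $\mathcal D$ into the uniform Freudenthal triangulation $\cT_\ell$. The spaces $V_\ell\subset H^1_0(\mathcal D)$ of continuous piecewise linear functions satisfy $V_0\supset\dots\supset V_L=\{0\}$.

Let $\cI_\ell$ index the interior nodes of $\cT_\ell$, with index sets of different levels taken disjoint. Put $N_\ell=|\cI_\ell|$, $N=N_0$, and $\widetilde N=\sum_\ell N_\ell$. Then $N_\ell\le2^{-d\ell}N$ and $\widetilde N\le2N$. The hat function of $i\in\cI_\ell$, centered at the node $x^i$, is
\begin{equation}\label{eq:hat}
\phi_i(x)=\bigl(1-\max\{0,y_1,\dots,y_d\}+\min\{0,y_1,\dots,y_d\}\bigr)_+,\qquad y=\frac{x-x^i}{h_\ell}.
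\end{equation}
We set $\psi_i=\phi_i/\|\phi_i\|_a$ and note that $\|\phi_i\|_a^2=\Theta(h_\ell^{d-2})$. At any point, at most $d+1$ hat functions of a given level are nonzero. On a simplex, each partial derivative of $v\in V_\ell$ is the difference quotient along one axis-parallel edge. Hence
\begin{equation}\label{eq:stencil}
a(v,\phi_i)=h_\ell^{d-2}\sum_{x'=x^i\pm h_\ell e_\alpha}\sigma_{i,x'}\bigl(v(x^i)-v(x')\bigr),\qquad v\in V_\ell,\ i\in\cI_\ell,
\end{equation}
where $\sigma_{i,x'}$ is the mean of $\sigma$ over the $d!$ simplices containing the edge $[x^i,x']$. If $\ell'>\ell$ and $x^i\notin S_{\ell'}$, then the support of $\phi_i$ lies in one simplex of $\cT_{\ell'}$, and so
\begin{equation}\label{eq:vanish}
\int_{\mathcal D}\nabla v\cdot\nabla\phi_i=0\qquad\text{for all }v\in V_{\ell'}.
\end{equation}

We use three standard estimates, with constants $C_E,\lambda,\Lambda>0$ independent of $L$. The Galerkin solutions $u_\ell\in V_\ell$ satisfy \cite{bs}
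\begin{equation}\label{eq:fe}
\|u-u_\ell\|_a\le C_Eh_\ell\|f\|,\qquad0\le\ell\le L.
\end{equation}
The optimality of the Bramble--Pasciak--Xu preconditioner \cite{oswald,xu} gives the two equivalent inequalities
\begin{equation}\label{eq:bessel}
\Bigl\|\sum_ic_i\psi_i\Bigr\|_a^2\le\Lambda\sum_ic_i^2,\qquad\sum_ia(v,\psi_i)^2\le\Lambda\|v\|_a^2,
\end{equation}
where the sums run over all levels. It also gives, for every $v\in V_\ell$, a representation on the levels $\ell,\dots,L-1$ with
\begin{equation}\label{eq:stable}
v=\sum_ic_i\psi_i,\qquad\sum_ic_i^2\le\lambda^{-1}\|v\|_a^2.
\end{equation}

The rate in \eqref{eq:fe} cannot be improved for any nonzero solution; see also \cite{lxx}.

\begin{lemma}\label{lem:sat}
For $0\le\ell\le L$,
\[
\sum_{\tau\in\cT_\ell}\min_{\xi\in\mathbb R^d}\int_\tau|\nabla u-\xi|^2\ge ch_\ell^2.
\]
\end{lemma}
\begin{proof}
For a dyadic mesh size $H$, let $\eta_H(u)$ be the square root of the left-hand side, divided by $H$. This is a seminorm, and the Poincar\'e inequality bounds it by $C|u|_{H^2}$. For smooth $v$, Taylor's formula gives $\liminf_{H\to0}\eta_H(v)\ge c|v|_{H^2}$ with $c$ depending only on $d$. By density, the same holds for $u$. Now $u$ is nonzero and vanishes on the boundary, so it is not affine, and $|u|_{H^2}>0$. Finally, each $\eta_H(u)$ is positive, because a piecewise constant gradient that lies in $H^1$ is constant.
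\end{proof}

\subsection{RCD on the Expanded System}
The expanded system $\tA\tu=\widetilde{\bm f}$ has entries $\tA(i,j)=a(\phi_i,\phi_j)$ and $\widetilde{\bm f}(i)=(f,\phi_i)$, with $i$ and $j$ ranging over all levels. RCD starts from $\tu=\bm0$. At step $t$, it draws an index $i_t$ independently from a fixed distribution and adds
\[
\omega\,\frac{\widetilde{\bm f}(i_t)-\tA(i_t,:)\tu}{\tA(i_t,i_t)}
\]
to $\tu(i_t)$, where $\omega\in(0,2)$ is fixed. In terms of the functions $u^t=\sum_i\tu(i)\phi_i$,
\begin{equation}\label{eq:rcd}
u^{t+1}=u^t+\delta_t\psi_{i_t},\qquad\delta_t=\omega\,a(u-u^t,\psi_{i_t}).
\end{equation}
The step lowers $\|u-u^t\|_a^2$ by $\omega(2-\omega)a(u-u^t,\psi_{i_t})^2$. In particular, $\|u^t\|_a\le2\|u\|_a$.

A \emph{level distribution} gives the same probability $p_\ell$ to all indices in $\cI_\ell$. We also write $p(i)$ for the probability of $i$. The uniform distribution $p_\ell=1/\widetilde N$ is the one used in \cite{wah}. For a fixed $\theta\ge2$, we say that $k$ steps \emph{reach discretization accuracy} if
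\begin{equation}\label{eq:target}
\E\|u-u^k\|_a^2\le\theta\,C_E^2h^2\|f\|^2.
\end{equation}

\subsection{Implementations and their Cost}
A step must evaluate one entry of $\tA\tu$ and then record a change in one entry of $\tu$. The cost depends on what is kept in memory.

\begin{definition}[Linear implementation]\label{def:impl}
A linear implementation is a factorization $\tA=QW$ into real matrices, with any inner dimension. Its memory cells hold the entries of $W\tu$. A step at index $i$ reads the cells in the support of $Q(i,:)$ and writes to those in the support of $W(:,i)$. The cost per step is
\[
\cC=\sum_ip(i)\bigl(\nnz Q(i,:)+\nnz W(:,i)\bigr),
\]
and the work of $k$ steps is $k\cC$.
\end{definition}

Examples are storing $\tu$ ($W=I$), storing the residual ($Q=I$), and storing the values of $u^t$ on the finest mesh. The factors may depend arbitrarily on $\sigma$ and on the distribution, and our lower bounds do not charge for finding them. Since $\tA$ has no zero row, $\cC\ge1$.

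Our upper bounds count all operations on real numbers and indices, including the setup from $A$ and $\bm f$. Each node of $\cT_\ell$ is a node of $\cT_{\ell+1}$ or the midpoint of one of its edges. Thus $\poly(d)N$ operations suffice to compute $\widetilde{\bm f}$ and the stencils \eqref{eq:stencil} of all levels, and to assemble $u^k$ on the finest mesh at the end.

\section{The Number of RCD Steps}\label{sec:steps}
We first show that favoring the coarse nodes removes a logarithm from the number of steps. We then show that the preference must be exponential in the level. Both results hold whether or not $\sigma$ is constant.

\subsection{An Upper Bound}
By \eqref{eq:stable} and the Cauchy--Schwarz inequality, $\sum_ia(v,\psi_i)^2\ge\lambda\|v\|_a^2$ on $V_0$. Under uniform sampling, each step therefore multiplies $\E\|u_0-u^t\|_a^2$ by at most $1-\omega(2-\omega)\lambda/\widetilde N$, as in \cite{go12,wah}. This gives \eqref{eq:target} after $\cO(N\log N)$ steps. A different distribution does better.

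\begin{theorem}\label{thm:steps-upper}
Let $d\ge3$ and $\omega\le1/\Lambda$, and let $p_\ell$ be proportional to $2^{5\ell/2}$. Then \eqref{eq:target} holds for $k\ge600N/(\omega\lambda)$.
\end{theorem}
\begin{proof}
On $V_0$, define $Bv=\sum_ip(i)a(v,\psi_i)\psi_i$. This operator is self-adjoint and positive definite with respect to $a$, so $\|v\|_*^2=a(B^{-1}v,v)$ defines a norm. If $v=\sum_ic_i\psi_i$, then the Cauchy--Schwarz inequality applied to $\|v\|_*^2=\sum_ic_ia(B^{-1}v,\psi_i)$ yields
\begin{equation}\label{eq:star}
\|v\|_*^2\le\sum_ic_i^2/p(i).
\end{equation}
In particular, $p(i)\|\psi_i\|_*^2\le1$. For $e^t=u_0-u^t$, it follows from \eqref{eq:rcd} and \eqref{eq:bessel} that
\begin{align*}
\E\bigl(\|e^{t+1}\|_*^2\,\big|\,e^t\bigr)
&=\|e^t\|_*^2-2\omega\|e^t\|_a^2+\omega^2\sum_ip(i)\|\psi_i\|_*^2\,a(e^t,\psi_i)^2\\
&\le\|e^t\|_*^2-\omega\|e^t\|_a^2.
\end{align*}
Sum over $t<k$. Since $\|e^t\|_a$ is nonincreasing, we get $\E\|e^k\|_a^2\le\|u_0\|_*^2/(\omega k)$.

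Write $p_\ell=2^{5\ell/2}/Z$, where $Z=\sum_\ell2^{5\ell/2}N_\ell\le N/(1-2^{-1/2})$. By Galerkin orthogonality, $\|u_\ell-u_{\ell+1}\|_a\le2C_Eh_\ell\|f\|$. Because $p_\ell$ increases with $\ell$, \eqref{eq:stable} and \eqref{eq:star} give
\[
\|u_0\|_*\le\sum_{\ell<L}\frac{\|u_\ell-u_{\ell+1}\|_a}{\sqrt{\lambda p_\ell}}
\le2C_Eh\|f\|\sqrt{Z/\lambda}\,\sum_{\ell\ge0}2^{-\ell/4}.
\]
Thus $\|u_0\|_*^2\le600\,C_E^2h^2\|f\|^2N/\lambda$. The claim follows from $\|u-u^k\|_a^2=\|u-u_0\|_a^2+\|e^k\|_a^2$.
\end{proof}

\subsection{A Lower Bound}
The following lemma says that a quantity which changes rarely cannot make large jumps without being large for a long time.

\begin{lemma}\label{lem:jump}
Let $g$ be a linear functional on $V_0$, and let $\pi$ be the probability of drawing an index $i$ with $g(\phi_i)\ne0$. Then
\[
\E\sum_{t<k}g(u^{t+1}-u^t)^2\le4\pi\sum_{t<k}\E g(u^t)^2+2\,\E g(u^k)^2.
\]
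If $\pi\le1/2$, then also $\E g(u^t)^2\le e^{2\pi k}\,\E g(u^k)^2$ for all $t\le k$.
\end{lemma}
\begin{proof}
Let $t_1<\dots<t_n$ be the steps at which such an index is drawn. The value of $g$ after step $t_j$ is $g(u^{t_{j+1}})$ if $j<n$, and $g(u^k)$ if $j=n$. The sum of squared jumps is therefore at most $4\sum_jg(u^{t_j})^2+2g(u^k)^2$. Taking expectations gives the first claim, because $i_t$ is independent of $u^t$. For the second, no such index is drawn in steps $t,\dots,k-1$ with probability at least $(1-\pi)^k\ge e^{-2\pi k}$, independently of $u^t$. On that event, $g(u^k)=g(u^t)$.
\end{proof}

For a run of $k$ steps, put
\[
T=k/N,\qquad r_\ell=kp_\ell,\qquad R_J=r_0+\dots+r_J.
\]
Here $r_\ell$ is the expected number of visits to a node of level $\ell$. Since $p_\ell N_\ell\le1$,
\begin{equation}\label{eq:rbound}
r_\ell\le C2^{d\ell}T.
\end{equation}

\begin{theorem}\label{thm:steps-lower}
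Suppose that $k$ steps with a level distribution satisfy \eqref{eq:target}. Then $r_m\ge c$ for some level $m\le C$, and
\begin{equation}\label{eq:growth}
1+R_J\ge c\,2^{J/2}e^{-CT},\qquad0\le J<L.
\end{equation}
\end{theorem}
\begin{proof}
Let $\rho_\ell(v)=\sum_{i\in\cI_\ell}a(u-v,\psi_i)^2$. We estimate the expected sum of the squared corrections made on level $\ell$,
\begin{equation}\label{eq:X}
X_\ell=\E\sum_{t<k,\ i_t\in\cI_\ell}\delta_t^2=\omega^2p_\ell\sum_{t<k}\E\rho_\ell(u^t).
\end{equation}

\textit{Step 1: Some fine level is used.}
Fix a level $\ell_*$. A simplex $\tau\in\cT_{\ell_*+1}$ meets the supports of a bounded number of hat functions of the levels $0,\dots,\ell_*$. Suppose that $r_0,\dots,r_{\ell_*}$ are all below a small constant depending on $\ell_*$. With probability at least $1/2$, none of these indices is drawn, and then $u^k$ is affine on $\tau$. Summing over $\tau$ and using \cref{lem:sat}, we get $\E\|u-u^k\|_a^2\ge c4^{\ell_*}h^2$, with $c$ independent of $\ell_*$. For a large enough constant $\ell_*$, this contradicts \eqref{eq:target}. Hence $r_m\ge c$ for some $m\le\ell_*$.

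\textit{Step 2: Corrections on fine levels are small.}
Let $\ell\le\ell_*+\log(2d)$. Each node $x$ of $\cT_\ell$ that is not a node of $\cT_{\ell+1}$ is the midpoint of an edge $[x',x'']$ of $\cT_{\ell+1}$. Define
\[
g_x(v)=h^{d/2-1}\bigl(v(x)-\tfrac12v(x')-\tfrac12v(x'')\bigr).
\]
This functional vanishes on $V_{\ell+1}$. Only a bounded number of hat functions affect it, all on levels at most $\ell$, so $\pi\le C/N$ in \cref{lem:jump}. It is a combination of boundedly many differences along edges of $\cT_0$ near $x$. Thus $\sum_xg_x(v)^2\le C\|v\|_a^2$ on $V_0$, and
\[
\E\sum_xg_x(u^k)^2=\E\sum_xg_x(u^k-u_{\ell+1})^2\le Ch^2
\]
by \eqref{eq:fe} and \eqref{eq:target}. Moreover, $\sum_xg_x(\psi_i)^2\ge c$ for $i\in\cI_\ell$. To see this, take $x=x^i+h_\ell e_1$ if $x^i$ is a node of $\cT_{\ell+1}$, and $x=x^i$ otherwise. Summing both parts of \cref{lem:jump} over $x$ gives
\begin{equation}\label{eq:Xfine}
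X_\ell\le Ce^{CT}h^2.
\end{equation}

\textit{Step 3: Corrections on coarse levels are small.}
For $i\in\cI_m$, let $g_i(v)=\int\nabla v\cdot\nabla\psi_i$. Then
\[
\sigma(x^i)g_i(v)=-a(u-v,\psi_i)+(f,\psi_i)+\int(\sigma(x^i)-\sigma)\nabla v\cdot\nabla\psi_i.
\]
We have $\|\psi_i\|\le Ch$, and $|\sigma(x^i)-\sigma|\le Ch$ on the support of $\psi_i$. These supports have bounded overlap, and $\|u^t\|_a\le C$. Therefore
\[
\sum_{i\in\cI_m}g_i(u^t)^2\le C\bigl(\rho_m(u^t)+h^2\bigr).
\]
By \eqref{eq:X}, the average of $\E\rho_m(u^t)$ over $t<k$ is $X_m/(\omega^2r_m)$. By \eqref{eq:bessel} and \eqref{eq:target}, $\E\rho_m(u^k)\le Ch^2$. Steps 1 and 2 now give
\begin{equation}\label{eq:gsmall}
\frac1k\sum_{t<k}\E\sum_ig_i(u^t)^2\le Ce^{CT}h^2,\qquad\E\sum_ig_i(u^k)^2\le Ch^2.
\end{equation}

Let $\ell_*+\log(2d)<\ell<L$, and let $\mathcal G$ consist of the $i\in\cI_m$ with $x^i\notin S_{\ell+1}$. For $i\in\mathcal G$, the functional $g_i$ vanishes on $V_{\ell+1}$ by \eqref{eq:vanish}. Boundedly many hat functions on each of the levels $0,\dots,\ell$ affect it, so $\pi k\le CR_\ell$. We claim that
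\begin{equation}\label{eq:kink}
\sum_{i\in\mathcal G}g_i(\psi_j)^2\ge c2^{-\ell},\qquad j\in\cI_\ell.
\end{equation}

Put $n=2^{\ell-m}\ge2d$, and consider the points $x=x^j+h_\ell y$ chosen as follows. Take $y_1\in\{0,1\}$ so that $x_1$ is an odd multiple of $h_\ell$. Take $y_2,\dots,y_d$ to be distinct elements of $\{1/n,\dots,(n-1)/n\}$. There are at least $(n/2)^{d-1}$ such points, and each is an interior node of level $m$ outside $S_{\ell+1}$. By \eqref{eq:hat}, the second difference of $\phi_j$ at $x$, with step $h_m$, is $\pm1/n$ in the first coordinate direction and zero in the others. Applying \eqref{eq:stencil} with unit coefficient and normalizing, we find $|g_i(\psi_j)|\ge cn^{-d/2}$ at each of these nodes. The sum in \eqref{eq:kink} is thus at least $c/n$, as claimed.

Now sum the first part of \cref{lem:jump} over $i\in\mathcal G$, and use \eqref{eq:gsmall} and \eqref{eq:kink}. Together with \eqref{eq:Xfine}, this shows that
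\begin{equation}\label{eq:Xall}
X_\ell\le C2^\ell(1+R_\ell)e^{CT}h^2,\qquad0\le\ell<L.
\end{equation}

\textit{Step 4: The corrections must add up to the solution.}
Write $u^k=\sum_ic_i\psi_i$, where $c_i$ is the sum of the corrections made at $i$. For $i\in\cI_\ell$ and $\xi_t=\omega a(u-u^t,\psi_i)$,
\[
c_i=p_\ell\sum_{t<k}\xi_t+\sum_{t<k}(\mathbf 1_{i_t=i}-p_\ell)\xi_t.
\]
The second sum has martingale increments, so $\E c_i^2\le2(1+r_\ell)p_\ell\sum_t\E\xi_t^2$. Let $v$ be the part of $u^k$ contributed by the levels $0,\dots,J$. By \eqref{eq:bessel} and \eqref{eq:Xall},
\[
\E\|v\|_a^2\le2\Lambda\sum_{\ell\le J}(1+r_\ell)X_\ell\le C2^J(1+R_J)^2e^{CT}h^2.
\]
On the other hand, $u^k-v\in V_{J+1}$, so \cref{lem:sat} gives
\[
c4^Jh^2\le\|u-u^k+v\|_a^2\le2\|u-u^k\|_a^2+2\|v\|_a^2.
\]
Taking expectations and using \eqref{eq:target}, we obtain $4^J\le C2^J(1+R_J)^2e^{CT}$, which is \eqref{eq:growth}.
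\end{proof}

\begin{corollary}\label{cor:steps}
Every level distribution needs $k=\Omega(N)$ steps to satisfy \eqref{eq:target}. If $p_\ell$ is proportional to $2^{\gamma\ell}$ for a fixed $0\le\gamma<1/2$, then $k=\Omega(N\log N)$.
\end{corollary}
\begin{proof}
The first claim follows from $r_m\ge c$ and \eqref{eq:rbound}. For the second, $r_0\le T$ gives $R_{L-1}\le L2^{\gamma L}T$. Then \eqref{eq:growth} with $J=L-1$ forces $T=\Omega(L)$.
\end{proof}

\section{The Cost of an RCD Step}\label{sec:cost}
We now turn to the data structure, where constant and nonconstant coefficients behave differently.

\subsection{Constant Coefficient}
The long rows of $\tA$ belong to coarse nodes. We avoid reading them by making the finer index of each coupled pair do the work.

\begin{theorem}\label{thm:const}
If $\sigma$ is constant, there is a linear implementation with $\cC=\cO(d^2\log d)$ for every level distribution. A step takes $\poly(d)$ operations in expectation.
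\end{theorem}
\begin{proof}
Store $\tu$ and, for every index $j$, the sum $y(j)$ of $\tA(j,i)\tu(i)$ over all $i$ on strictly finer levels. A step at $i\in\cI_\ell$ reads $y(i)$, together with $\tu(j)$ for the indices $j$ on the same or coarser levels with $\tA(i,j)\ne0$. It then updates $\tu(i)$, and $y(j)$ for those $j$ that are strictly coarser.

By \eqref{eq:stencil}, each level contains at most $(2d+1)(d+1)$ such indices, and they and their entries can be computed in $\poly(d)$ operations. By \eqref{eq:vanish}, level $\ell+s$ contains none unless $x^i\in S_{\ell+s}$. The skeletons are nested, so we can stop at the first level where this fails.

For a uniformly random $i\in\cI_\ell$, the event $x^i_\alpha\in h_{\ell+s}\mathbb Z$ has probability at most $2^{-s}$. The event $x^i_\alpha-x^i_\beta\in h_{\ell+s}\mathbb Z$ has probability at most $2^{1-s}$. Hence $x^i\in S_{\ell+s}$ with probability at most $d^22^{-s}$. The expected number of coarser levels involved is at most
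\[
\sum_{s\ge1}\min\{1,d^22^{-s}\}\le2\log d+2.
\]
\end{proof}

\subsection{Variable Coefficient}
When $\sigma$ varies, a typical fine node in the region of variation is coupled to every coarser level. The implementation above then costs order $L$ per step.

\subsubsection{A Complexity Upper Bound}
We collect consecutive levels into groups and represent each group on its finest mesh. Coarse meshes are small, so the groups can grow quickly.

\begin{theorem}\label{thm:groups}
For any $\sigma$, there is a linear implementation whose expected number of operations per step is $\cO(\poly(d)\log^*L)$ under the uniform distribution. For $d\ge3$ and the distribution of \cref{thm:steps-upper}, there is one with $\cO(\poly(d)\log L)$.
\end{theorem}
\begin{proof}
Choose integers $0=b_0<b_1<\cdots$, and let $K$ be the first index with $b_K\ge L$. Group $s<K$ consists of the levels $\ell<L$ with $b_s\le\ell<b_{s+1}$. Let $z_s\in V_{b_s}$ be the sum of $\tu(i)\phi_i$ over this group. For each $j\in\cI_{b_s}$, store
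\[
z_s(x^j)\qquad\text{and}\qquad y_s(j)=a(z_0+\dots+z_{s-1},\phi_j).
\]
These are at most $2\widetilde N$ linear functionals of $\tu$.

Let $i\in\cI_\ell$ lie in group $s$. Expanding $\phi_i$ in the hat functions of level $b_s$ gives
\begin{equation}\label{eq:read}
\tA(i,:)\tu=\sum_{j\in\cI_{b_s}}\phi_i(x^j)\bigl(y_s(j)+a(z_s,\phi_j)\bigr)+\sum_{s'>s}a(z_{s'},\phi_i).
\end{equation}
Put $n=2^{\ell-b_s}$. By \eqref{eq:hat}, the nodes with $\phi_i(x^j)\neq0$ correspond to the points of $\{0,\dots,n-1\}^{d+1}$ that have a zero coordinate, so there are at most $(d+1)n^d$ of them. Each $a(z_s,\phi_j)$ is one application of the stencil of level $b_s$. Each $a(z_{s'},\phi_i)$ is one application of the stencil of level $\ell$ to interpolated values of $z_{s'}\in V_\ell$.

A change in $\tu(i)$ alters at most $(d+1)n^d$ stored values of $z_s$. For each $s'>s$, it alters at most $(2d+1)(d+1)$ values of $y_{s'}$. The step therefore takes $\poly(d)(K+2^{d(\ell-b_s)})$ operations.

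If $p_\ell$ is proportional to $2^{\gamma\ell}$, then level $\ell$ is drawn with probability at most $2^{(\gamma-d)\ell}$. The expected number of operations is at most $\poly(d)$ times
\[
K+\sum_{s<K}2^{-db_s}\sum_{\ell=b_s}^{b_{s+1}-1}2^{\gamma\ell}.
\]
For $\gamma=0$, take $b_{s+1}=b_s+2^{db_s}$. Each term of the outer sum equals $1$, and $K=\cO(\log^*L)$. For $\gamma=5/2$, take $b_{s+1}=\lfloor db_s/\gamma\rfloor+1$. Each term is at most $2$, and $b_{s+1}>\frac65b_s$ gives $K=\cO(\log L)$.
\end{proof}

\subsubsection{A Complexity Lower Bound}
We now show that no factorization does better, whatever cancellations it exploits. The coefficient enters only through the following lemma.

\begin{lemma}\label{lem:blocks}
Let $\sigma$ be nonconstant, and fix a level $m$. There are constants $\ell_1>m$ and $c_1>0$, independent of $L$, with the following property. For every $\ell$ with $\ell_1\le\ell\le L-\ell_1$, one can select $n\ge c_12^{-d\ell}N$ indices $j\in\cI_\ell$ and disjoint sets $I_j\subset\cI_m$ of a common size $\nu$, with $n\nu\ge c_1N$, such that for $i\in I_j$ and every selected $j'$,
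\[
\tA(i,j')\ne0\quad\Longleftrightarrow\quad j'=j.
\]
\end{lemma}
\begin{proof}
On some open cube in $\mathcal D$, one derivative $\partial_\alpha\sigma$ has a fixed nonzero sign. Select the $j\in\cI_\ell$ for which $x^j\in2h_\ell\mathbb Z^d$ and the support of $\phi_j$ lies in this cube. These supports have disjoint interiors. There are at least $ch_\ell^{-d}$ of them once $L-\ell$ exceeds a constant.

In the coordinates of \eqref{eq:hat}, $\phi_j=1-y_\alpha$ on the pyramid where $0\le y_\beta\le y_\alpha\le1$ for all $\beta$. Let $I_j$ consist of the $i\in\cI_m$ for which $\phi_i$ is supported in this pyramid. The sets $I_j$ are translates of each other. They have at least $c2^{d(\ell-m)}$ elements once $\ell-m$ exceeds a constant. For $i\in I_j$, integration by parts gives
\[
\tA(i,j)=-h_\ell^{-1}\int\sigma\,\partial_\alpha\phi_i=h_\ell^{-1}\int\phi_i\,\partial_\alpha\sigma\ne0.
\]
The entries in the other selected columns vanish because the supports do not overlap.
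\end{proof}

\begin{proposition}\label{prop:windows}
In the setting of \cref{lem:blocks}, consider a level distribution with $p_m>0$ and a linear implementation with cost $\cC$ per step. Put $w=\cC/(p_mN)$. Suppose that $J_0<\dots<J_K\le L-\ell_1$ satisfy
\begin{equation}\label{eq:window}
\sum_{\ell=\ell_1}^{J_{s+1}}p_\ell>8c_1^{-2}w^22^{dJ_s}p_m,\qquad0\le s<K.
\end{equation}
Then $w\ge c_1K/4$.
\end{proposition}
\begin{proof}
Define the \emph{degree} of a memory cell as the number of indices in $\cI_m$ that read it. The degrees sum to at most $\cC/p_m=wN$. Put $F_s=4w2^{dJ_s}/c_1$. The intervals $(F_s,F_{s+1}]$ are disjoint. It therefore suffices to show, for each $s<K$, that the degrees in $(F_s,F_{s+1}]$ sum to at least $c_1N/4$.

Suppose this fails for some $s$, and let $\ell_1\le\ell\le J_{s+1}$. Let $M$ be the $n\nu\times n$ submatrix of $\tA$ given by \cref{lem:blocks}. In the product $QW$, each cell contributes a matrix of rank at most one. Split
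\[
M=M_{\rm low}+M_{\rm mid}+M_{\rm high}
\]
according to whether the degree of the cell is at most $F_s$, lies in $(F_s,F_{s+1}]$, or exceeds $F_{s+1}$. By counting the cells of high degree,
\[
\operatorname{rank}M_{\rm high}\le wN/F_{s+1}\le n/4.
\]

Rows of $M$ taken from distinct sets $I_j$ are linearly independent. Hence at most $n/4$ of these sets contain a row on which both $M_{\rm low}$ and $M_{\rm mid}$ vanish. At least $3n\nu/4$ rows are thus nonzero in $M_{\rm low}$ or in $M_{\rm mid}$. By assumption, $M_{\rm mid}$ has fewer than $c_1N/4\le n\nu/4$ nonzero rows. So $M_{\rm low}$ has at least $n\nu/2\ge c_1N/2$.

Each nonzero row of $M_{\rm low}$ reads a cell of degree at most $F_s$ to which some index of level $\ell$ writes. Consequently, the columns of $W$ on level $\ell$ contain at least $c_1N/(2F_s)$ nonzeros. Summing over $\ell$ and using \eqref{eq:window},
\[
\cC\ge\frac{c_1N}{2F_s}\sum_{\ell=\ell_1}^{J_{s+1}}p_\ell>wNp_m=\cC,
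\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:logstar}
If $\sigma$ is nonconstant, every factorization $\tA=QW$ satisfies
\[
\nnz Q+\nnz W=\Omega(N\log^*N).
\]
Equivalently, every linear implementation has $\cC=\Omega(\log^*N)$ under uniform sampling.
\end{theorem}
\begin{proof}
Apply \cref{prop:windows} with $m=0$ and the uniform distribution, so that $w=(\nnz Q+\nnz W)/N$. We may assume that $w\le\log^*L$. Let $J_0$ be the larger of $\lceil w\rceil$ and a sufficiently large integer constant, and put $J_{s+1}=2^{(d+3)J_s}$. Since $w^2\le4^{J_s}$, we have $J_{s+1}-\ell_1+1>8c_1^{-2}w^22^{dJ_s}$, which is \eqref{eq:window}.

Each step of this recursion raises $\log^*$ by at most $2$, and $\log^*J_0=o(\log^*L)$. Thus $J_K\le L-\ell_1$ for some $K\ge\frac13\log^*L$. It follows that $w\ge c\log^*L$, and $\log^*L=\Theta(\log^*N)$.
\end{proof}

By contrast, the full product $\tA\tu$ can be computed in $\cO(N)$ operations by passing through the levels in order.

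\section{The Total Complexity of RCD}\label{sec:total}
It remains to rule out a level distribution that has both few steps and cheap steps. This follows by inserting \eqref{eq:growth} into \cref{prop:windows}.

\begin{theorem}\label{thm:main}
Consider the work that a linear implementation of RCD on the expanded system needs to reach the accuracy \eqref{eq:target}.
\begin{enumerate}
\item[(i)] Under uniform sampling, the least work is $\Theta(N\log N)$ if $\sigma$ is constant, and $\Theta(N\log N\log^*N)$ otherwise.
\item[(ii)] Under every level distribution, the work is $\Omega(N)$. If $\sigma$ is nonconstant, it is $\Omega(N\log\log N)$.
\item[(iii)] If $d\ge3$ and $\omega\le1/\Lambda$, the distribution $p_\ell\propto2^{5\ell/2}$ attains the bounds in {\rm(ii)}: the work is $\cO(N)$ if $\sigma$ is constant, and $\cO(N\log\log N)$ otherwise.
\end{enumerate}
The upper bounds also hold for the expected total number of operations.
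\end{theorem}
\begin{proof}
The upper bounds follow by multiplying the step counts of \cref{sec:steps} by the costs in \cref{thm:const,thm:groups}, since $L=\Theta(\log N)$. The lower bounds in (i) and the first bound in (ii) follow from \cref{cor:steps}, \cref{thm:logstar}, and $\cC\ge1$.

Now let $\sigma$ be nonconstant, and suppose that $k$ steps with some level distribution satisfy \eqref{eq:target}. We may assume that $k\cC\le N\log L$, so that $T\le\log L$. Take $m$ from \cref{thm:steps-lower}. It lies in a bounded range, so $\ell_1$ and $c_1$ can be chosen independently of it. By \eqref{eq:rbound} and $r_m\ge c$,
\[
\sum_{\ell<\ell_1}r_\ell\le C\log L,\qquad w=\frac{k\cC}{r_mN}\le C\log L.
\]
Since $e^{CT}$ is bounded by a power of $L$, \eqref{eq:growth} provides a constant $C_2\geq1$ such that
\[
\sum_{\ell=\ell_1}^Jr_\ell\ge2^{J/3}\qquad\text{for }C_2\log L\le J<L.
\]

Put $J_0=\lceil C_2\log L\rceil$ and $J_{s+1}=4dJ_s$. As long as $J_{s+1}\le L-\ell_1$,
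\[
\sum_{\ell=\ell_1}^{J_{s+1}}r_\ell\ge2^{dJ_s}2^{dJ_s/3}\ge2^{dJ_s}L^{1/3}>8c_1^{-2}w^22^{dJ_s}r_m.
\]
The last inequality holds for large $L$ because $w^2r_m\le C\log^3L$. Dividing by $k$ gives \eqref{eq:window}. The sequence $J_s$ stays below $L-\ell_1$ for at least $c\log L$ terms, so \cref{prop:windows} gives $w\ge c\log L$. Hence $k\cC=wr_mN\ge cN\log L$.
\end{proof}

\begin{remark}
The upper bounds have no hidden exponential dependence on $d$. For $\sigma=1$ and $\omega=1/\Lambda$, \cref{thm:steps-upper,thm:const} give $\poly(d)(\Lambda/\lambda)N$ operations. In \cite{wah}, the constants $C_E$ and $\Lambda/\lambda$ are taken from \cite{jpx} to be polynomial in $d$, and $h=\epsilon$. In that setting, the bound $\cO(\poly(d)\epsilon^{-2d}\log^2\epsilon^{-1})$ of \cite{wah} improves to $\cO(\poly(d)\epsilon^{-d})$ for $d\geq3$. Markov's inequality turns the statements in expectation into statements with probability $0.99$.
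\end{remark}

\section{Conclusions}\label{sec:concl}
For the Poisson equation in dimension $d\ge3$, RCD on the expanded system can match the linear cost of full multigrid, which answers \cref{q1}. For every nonconstant $C^1$ coefficient, the best possible cost is $\Theta(N\log\log N)$, which answers \cref{q2} in the negative. Uniform sampling makes the steps cheaper, at $\Theta(\log^*N)$ each, but needs a factor $\log N$ more of them. All these costs remain exponential in the dimension through $N$.

The lower bounds concern exact execution of the iteration in the model of \cref{def:impl}, with a fixed relaxation weight and probabilities that depend only on the level. They do not cover methods that batch or reorder steps, or that use approximate residuals. We have not proved a matching upper bound for \cref{thm:main}(ii) when $d=2$. It would also be interesting to know whether extra visits to the fine nodes near coarse skeletons can reduce the factor $\log\log N$.

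\end{document}
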